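# Optimal segmentation of noisy random mosaics with a linear expected computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the segmentation of lattice data by minimising the residual sum of squares plus a penalty $\beta$ on boundary length. On the line, pruned dynamic programming can do this in linear expected time when the number of segments grows with the data. In the plane the problem is NP-hard. We give an algorithm that returns a global minimiser for every input, and show that its expected number of arithmetic operations is linear in the number of pixels for a natural spatial model. The model is a Poisson–Voronoi mosaic with cells of scale $R$ and independent, bounded, atomless levels, observed in Gaussian noise of variance $\sigma^2$. In the plane the result holds however weak the contrast between cells, provided that $R$ is large enough and $(\log R)^5\le\beta/\sigma^2\le R^{1/200}$. At high enough contrast it holds in any dimension and for any fixed $\beta$ and $R$. The constant in the linear bound depends on the model and is far too large for practical use.

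## 1. INTRODUCTION

Many spatial data sets are made up of patches on which the mean is roughly constant. Fields in a satellite image and grains in a micrograph are examples. Widening the field of view adds new patches, so the number of segments grows in proportion to the number of pixels, $n$. A standard estimate of the patches minimises a least squares cost plus a penalty on the length of their boundaries. This paper concerns the cost of finding that minimiser exactly.

For ordered data the question is well understood. Optimal Partitioning (Jackson et al., 2005) takes $\mathcal O(n^2)$ operations. The PELT method of Killick, Fearnhead and Eckley (2012) prunes this recursion without losing exactness. Its expected cost is $\mathcal O(n)$ when segments are drawn independently, moment conditions hold and a typical segment is long enough to repay the penalty. Both methods condition on the last changepoint, and an image has no such point. The two-dimensional problem is NP-hard, and is usually solved approximately.

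We show that the conclusion of Killick et al. nevertheless has a counterpart for images. We introduce an exact algorithm, Window Pruning (WP), which takes only the data and the penalty as input. We give a criterion, involving windows of one fixed size, under which its expected cost is linear. Our main result verifies the criterion for planar Poisson–Voronoi mosaics with bounded atomless levels in Gaussian noise. The cells must be large, and the penalty must lie between a power of the logarithm of the cell size and a small power of the cell size. The changes in mean may be arbitrarily small relative to the noise. To our knowledge, no polynomial bound on the expected cost of exact minimisation was previously known in this setting.

Two obstacles arise that are absent on the line. First, the boundaries form a connected network, and each fitted mean depends on the whole boundary of its segment. A decision in one place could therefore affect the entire image. Second, pruning must fail on some rare clusters, and exhaustive search of those clusters is too expensive even on average. The results concern the order of the cost only: WP is not a practical method as it stands.

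Section 2 sets out the problem and earlier work. Section 3 presents WP, the criterion and the planar result behind its verification. Section 4 applies these to random mosaics, and Section 5 is a discussion. All proofs are in the Supplementary Material that follows.

## 2. BACKGROUND

Let $V=\{1,\dots,N\}^d$, with $d\ge2$ and $n=N^d$, and join nearest neighbours by edges. We observe a real number $y_v$ at each pixel $v$. For a partition $P$ of $V$ into connected parts, let $\partial P$ be the set of edges between different parts. We wish to minimise
$$\sum_{A\in P}\mathcal C(y_A)+\beta|\partial P|,\qquad \mathcal C(y_A)=\min_\theta\sum_{v\in A}(y_v-\theta)^2 .$$
On the line this is the usual penalised cost for changes in mean.

A *configuration* is a vector $\mu\in\mathbb R^V$. An edge is *cut* if $\mu$ differs at its two ends, and the *regions* of $\mu$ are its connected level sets. The problem is equivalent to minimising
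$$E(\mu)=\sum_{v}(y_v-\mu_v)^2+\beta\,\mathrm{cut}(\mu), \tag{1}$$
where $\mathrm{cut}(\mu)$ counts cut edges. This is the Potts, or piecewise constant Mumford–Shah, criterion (Mumford and Shah, 1989). The *free problem* on $U\subset V$ is (1) restricted to the pixels and edges within $U$. As is customary for changepoint algorithms, arithmetic operations and comparisons on real numbers have unit cost.

Boykov et al. (2001) prove hardness for Potts energies with general data terms. The same source of hardness, multiterminal cut, applies to (1).

**Proposition 2.1.** *Minimising (1) is NP-hard for $d=2$.*

**Proof.** See Section S1. □

### 2.1 Approximate methods

Widely used approaches include expansion moves (Boykov et al., 2001) and splitting into one-dimensional problems (Storath and Weinmann, 2014). Fan and Guan (2018) show that a polynomial-time approximate minimiser retains the risk bounds of the exact one up to constants. These methods are not guaranteed to minimise (1).

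### 2.2 Exact methods

*Restricted problems.* With two known levels the problem is a minimum cut (Greig et al., 1989). Dynamic programming applies if the partition must be a recursive dyadic one (Donoho, 1997). The stronger pruning rules developed since PELT (Maidstone et al., 2017; Runge et al., 2025) still require ordered data.

*Partial optimality.* For a finite set of levels one can often certify part of a minimiser (Kovtun, 2003) and pass the remainder to a combinatorial solver (Savchynskyy et al., 2013). WP follows this plan. What we add is a bound on the total cost under a statistical model, with levels that are real and unknown.

## 3. A PRUNED EXACT METHOD FOR LATTICE DATA

Call $\mu$ *$Q$-optimal* if $E(\mu)$ cannot be lowered by changing $\mu$ only on $Q$. This property involves the data only through $y_Q$. A global minimiser is $Q$-optimal for every $Q$.

Let $L\le N$ be a multiple of 8. Divide $V$ into *blocks* of side $L/8$, with shorter blocks at the far faces. For each block $B$, take a cube of side $L$ centred on $B$ as nearly as possible, and shift it to lie in $V$. This is the *window* $Q_B$. We say that $B$ is *settled* if all $Q_B$-optimal configurations agree on $B$. Every other set of values for a settled block can be discarded, whatever the data outside its window.

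Being settled is a first-order statement about a number of real variables that depends only on $L$ and $d$. By Tarski–Seidenberg quantifier elimination (Basu et al., 2006), it is equivalent to a computable Boolean combination of polynomial inequalities in $(y_{Q_B},\beta)$. For fixed $L$ it can thus be tested in constant time.

---
**Algorithm 1: Free problem on a set $U$ of $m$ pixels**

1. Let $Y$ be the least power of 2 with $Y\ge\max(m,\|y_U\|)$, and put $\eta=\beta/(8Y^3)$.
2. Let $\zeta\le1$ be the largest power of $1/2$ with $m\zeta^2\le\eta/2$. Let $\mathcal G$ be the set of multiples of $\zeta$ in $[-Y,Y]$.
3. For an edge set $S$, let $\mathrm{val}(S)$ be $\beta|S|$ plus the least residual sum of squares among $\mathcal G$-valued configurations whose cuts lie in $S$. List all $S$ with $\mathrm{val}(S)\le\min\mathrm{val}+\eta/2$, as described in Section S3.
4. For each listed $S$, fit sample means to the components left by deleting $S$.

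**Output** the best of these fits.

---
**Algorithm 2: Window Pruning with window size $L$**

1. Test each block. On a settled block $B$, record the values given by exhaustive solution of the free problem on $Q_B$.
2. Group the unsettled blocks into connected clusters.
3. For each cluster $\Gamma$, let $U(\Gamma)$ be the union of the windows of all blocks in or adjacent to $\Gamma$. Run Algorithm 1 on $U(\Gamma)$ and record its values on $\Gamma$.

**Output** the recorded values.

---

**Theorem 3.1.** *For all data, all $\beta>0$ and all $L$, Algorithm 2 returns a global minimiser of (1).*

**Proof.** See Section S2. □

The window size need not be known. WP interleaves the runs with $L=8j$, $j=1,2,\dots$, gives run $j$ a share $2^{-j}$ of the time, and stops when one of them finishes. Runs with $L>N$ use exhaustive search. Its cost is within a constant factor of the cost for any fixed $L$.

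### 3.1 Linear Computational Cost of WP

Suppose that $y_v=f_v+\sigma\varepsilon_v$, where the signal $f$ may be random and $\beta,\sigma>0$ are fixed. Distances between pixels are measured in the maximum norm.

**Theorem 3.2.** *There is a constant $p_d>0$, depending only on $d$, with the following property. Suppose that for one fixed $L$ and all $N\ge L$ there are events $G_B$, depending only on the model for the signal, such that*

- *(A1) the $\varepsilon_v$ are independent standard Normal variables, independent of $f$ and the $G_B$;*
- *(A2) $|f_v|$ is bounded by a constant;*
- *(A3) the pairs $(1_{G_B},\,1_{G_B}f_{Q_B})$ are independent for any family of blocks at mutual distances above $3L$;*
- *(A4) $\mathbb P(G_B\text{ fails or }B\text{ is unsettled})\le p_d$ for every block $B$.*

*Then the expected cost of WP is at most $Cn$, where $C$ does not depend on $n$.*

**Proof.** See Section S3. □

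Conditions (A1) and (A2) limit the number of near ties, which allows Algorithm 1 to be subexponential on average. Condition (A3) says that the signal is locally determined with high probability. The substantial condition is (A4). It is a finite-size criterion, in the spirit of Dobrushin and Shlosman (1985).

### 3.2 Pruning at low contrast

We now give conditions in the plane under which a window settles its interior. Fix an integer $k$ and a division of $\Omega=[0,k]^2$ into finitely many closed convex polygons, called *cells*. Give the cells distinct values $\theta_i$. For an integer $R$, let $Q\subset V$ be a square of side $kR$ whose pixels sample $\Omega$ at mesh $1/R$. Put $f_v=\theta_i$ on cell $i$, and assume that no pixel centre lies on the boundary of a cell.

Call a side of $\Omega$ *open* if the corresponding side of $Q$ is not on the border of $V$. We keep the set of open sides fixed as $R$ varies. Fix a closed set $\Omega_0\subset\Omega$. Let $\mathcal K_0$ be the set of cells meeting $\Omega_0$, and let $\mathcal K_{j+1}$ be the set of cells meeting a cell of $\mathcal K_j$.

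**Theorem 3.3.** *Assume that the noise is as in (A1), that no cell of $\mathcal K_2$ meets an open side, and that*
$$(\log R)^5\le\beta/\sigma^2\le R^{1/200}. \tag{2}$$
*Then, with probability tending to one as $R\to\infty$, all $Q$-optimal configurations coincide on the pixels of $\Omega_0$. The convergence is uniform over $\beta$ satisfying (2).*

**Proof.** See Section S4. □

The agreement is exact, for both the boundaries and the fitted means. The theorem does not say that the common boundaries are the true ones.

The proof first shows that every $Q$-optimal configuration has one main level per cell, with boundaries confined to thin strips. Within a strip, competing boundaries are forced to meet often, which stops influence from travelling along it. Influence can still travel through the fitted means. We start from an uncertainty of $R^{-1/2}$ in the means, which leaves about $R^{1/2}$ boundary decisions open. These move the means by only about $R^{-3/2}$, and with high probability no decision is sensitive to so small a change.

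## 4. EXAMPLES

Take a Poisson process of unit intensity on $\mathbb R^d$. Mark its points independently from an atomless law $\pi$ of bounded support. Let $F(x)$ be the mark of the point nearest to $x$ in Euclidean distance. For a positive integer $R$ and a contrast $\lambda>0$, observe
$$y_v=\lambda F(v/R)+\sigma\varepsilon_v, \tag{3}$$
with independent standard Normal noise. The expected number of cells in the image is of order $n/R^d$. All parameters are held fixed as $n$ grows.

### 4.1 Planar Mosaics of Arbitrary Contrast

**Theorem 4.1.** *Let $d=2$. For every $\pi$, $\lambda$ and $\sigma$ there is an $R_0$ such that, for each $R\ge R_0$ and each $\beta$ satisfying (2), WP minimises (1) exactly at expected cost $\mathcal O(n)$ under model (3).*

**Proof.** See Section S5. □

The upper limit in (2) plays the part of condition (A4) of Killick et al.: a cell must be large enough to repay its boundary. The lower limit prevents noise from creating small false regions in a typical cell. We have not tried to optimise either exponent.

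### 4.2 Mosaics of High Contrast in Any Dimension

**Theorem 4.2.** *For every $d\ge2$, $\pi$, $\sigma$, $R$ and $\beta$ there is a $\lambda_0$ such that, for each $\lambda\ge\lambda_0$, WP minimises (1) exactly at expected cost $\mathcal O(n)$ under model (3).*

**Proof.** See Section S5. □

Here (A4) is easy to check, because a large difference between adjacent observations forces a cut. That test is of no use in Theorem 4.1, where $\beta$ far exceeds the squared changes in mean.

## 5. DISCUSSION

Exact segmentation at linear expected cost does not depend on the data being ordered. Under the conditions above it is possible for images, although the worst case is NP-hard.

The closest earlier results that we know concern finite sets of levels. Lang et al. (2019) give a stability condition under which a linear programming relaxation is correct on part of an image. Gamarnik et al. (2014) use decay of correlations in random decision networks to obtain near-optimal local algorithms. Our setting requires an exact solution everywhere, under strong interactions and with levels estimated from the segments themselves.

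Several limitations remain. The window test uses quantifier elimination, and (2) requires extremely large cells, so we report no numerical experiments. We do not cover a fixed scene observed at increasing resolution, or penalties that grow with $n$. We also leave open low contrast for $d\ge3$, low contrast outside the range (2), and costs other than least squares. A cheap sufficient test for a block to be settled would be the first step towards a usable method.

## SUPPLEMENTARY MATERIAL

We use four elementary facts. In the first three, $\mu$ is $Q$-optimal.

- **(F1)** $|\mu_v-y_v|\le\sqrt{2d\beta}$ on $Q$. Otherwise resetting $\mu_v$ to $y_v$ lowers $E$.
- **(F2)** If $A\subset Q$ is a union of regions with a common value, that value is the mean of $y_A$. Indeed, changing it creates no cuts.
- **(F3)** The value of a region $A\subset Q$ differs from each adjacent value by at least $\sqrt{\beta/|A|}$. Otherwise, by (F2), adopting the adjacent value lowers $E$.
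- **(F4)** Suppose a function on a square of side $s$ has $p<s$ cuts. Then some row and some column are uncut, and all uncut rows and columns share one *dominant* value. At most $p^2$ pixels take other values.

### S1. Proof of Proposition 2.1

Given a planar graph with $M$ edges and a set of terminals, it is NP-hard to find the least number $\kappa$ of edges whose removal separates all the terminals (Dahlhaus et al., 1994).

Take a rectilinear plane drawing of polynomial size and enlarge it. Draw terminals as squares of side $s$ and other vertices as squares of side $10M$. Draw edges as non-touching paths one pixel wide, meeting the squares more than $M+1$ pixels from their corners. At most $s\cdot\mathrm{poly}(M)$ drawn pixels lie outside the terminals. Let $s$ be a fourth power, of sufficiently large polynomial size.

Put $\beta=1$. Give terminal $i$ the data value $is^{-3/4}$ and the other drawn pixels the value 0. Give the undrawn pixels distinct positive multiples of 10. By (F1) each undrawn pixel is a region of any minimiser, so the problem reduces to the free problem on the drawing.

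An optimal multiterminal cut gives a configuration of cost at most $\kappa+\mathrm{poly}(M)s^{-1/2}\le\kappa+1/2$. Conversely, a configuration of cost at most $\kappa+1/2$ has at most $M$ cuts. By (F4) each square has a dominant value. The dominant values of the terminals are distinct, since otherwise the residuals would be of order at least $s^{1/2}$.

Prolong each path straight into its two squares by $M+1$ pixels. The prolonged paths are edge-disjoint, and each contains the dominant values of both its squares. The graph edges whose ends have different dominant values separate the terminals, so there are at least $\kappa$ cuts. The minimum therefore lies in $[\kappa,\kappa+1/2]$. □

### S2. Proof of Theorem 3.1

Let $c(S)$ be defined like $\mathrm{val}(S)$ but with real values. Rounding sample means to $\mathcal G$ adds at most $m\zeta^2$ to the residual sum of squares. Hence
$$c(S)\le\mathrm{val}(S)\le c(S)+\eta/2. \tag{4}$$
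An optimal $S$ is therefore listed, and Algorithm 1 is exact.

Extend a solution of the free problem on $U$ by a very large constant outside $U$. No competitor can profit from using that constant in $U$, so the extension is $U$-optimal. It is then $Q_B$-optimal whenever $Q_B\subset U$. If such a block $B$ is settled, the free solution agrees on $B$ with every global minimiser $\mu^*$.

This justifies step 1 of Algorithm 2. It also shows that the free solution on $U(\Gamma)$ agrees with $\mu^*$ on the blocks adjacent to $\Gamma$. Both configurations are optimal on $\Gamma$ given those values. Substituting one for the other on $\Gamma$ leaves $E(\mu^*)$ unchanged. No edge joins two clusters, so this can be done for all clusters at once. □

### S3. Proof of Theorem 3.2

Constants $c,C$ in this section may depend on $d,L,\beta,\sigma$ and the bound in (A2).

**Cost per listed set.** Following Lawler (1972), decide the edges one at a time, and pursue a partial decision only if it extends to a set that should be listed. This takes $\mathcal O(m)$ tests per listed set. Each test minimises a sum of one-pixel and one-edge terms over $\mathcal G^U$.

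We solve a test by separators (Lipton and Tarjan, 1980). Put $q=\lfloor(m/2)^{1/d}\rfloor$. In each coordinate, remove the least populated residue class modulo $q$. This removes at most $dm/q$ pixels and leaves components of at most $m/2$ pixels. Enumerate the values on the removed pixels and recurse. Since $|\mathcal G|\le CY^3$, the cost per listed set is at most
$$(CY)^{Cm^{1-1/d}}. \tag{5}$$

**Number of listed sets.** Fix $U$ and $Y$. For a partition $P$ of $U$ into connected parts, let $\Pi_P$ be the projection that averages over the parts. Put $c_P(y)=\|y-\Pi_Py\|^2+\beta|\partial P|$, and call $P$ *near-optimal* if $c_P(y)$ is within $\eta$ of the minimum. By (4), and because $\eta<\beta$, each listed set is $\partial P$ for a near-optimal $P$.

Adjacent means of a near-optimal partition differ by at least $\sqrt{\beta/(2m)}$, since merging the two parts would otherwise save more than $\eta$. Two distinct partitions disagree about some edge. So for distinct near-optimal $P$ and $P'$,
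$$\|\Pi_Py-\Pi_{P'}y\|^2\ge\beta/(4m). \tag{6}$$

Put $t=Y^{-2}$. Write $u=\Pi_Py$ and $r=y-u$, and define the linear map
$$T_Py=(1+t)u+(1+t)^{-1}r .$$
For any $P'$ we have
$$c_{P'}(y)-c_P(y)=\|(I-\Pi_{P'})u\|^2-2\langle\Pi_{P'}u,r\rangle-\|\Pi_{P'}r\|^2+\beta(|\partial P'|-|\partial P|).$$
Applying $T_P$ leaves the inner product unchanged. It therefore increases this difference by at least
$$t\|(I-\Pi_{P'})u\|^2+t\|\Pi_{P'}r\|^2=t\|\Pi_Py-\Pi_{P'}y\|^2 .$$

Suppose that $P$ is near-optimal at $y$. If $P'$ is not, the difference was already positive. If $P'\ne P$ is near-optimal, the increase exceeds $\eta$ by (6). Thus $P$ is the unique optimum at $T_Py$. In particular the sets $T_P\{y:P\text{ is near-optimal at }y\}$ are disjoint for different $P$.

When $\|y\|\le Y$ we have $\|T_Py-y\|\le1/Y$. Given $f$, the Gaussian densities at $y$ and $T_Py$ then have bounded ratio. Also $\det T_P\ge(1+t)^{-m}\ge e^{-1}$. Change variables and sum over $P$. For any Borel set $\mathcal A$ of data vectors that produce this value of $Y$, we obtain
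$$\mathbb E\big[\#\{\text{listed sets}\}\,1_{\mathcal A}(y_U)\big]\le C\,\mathbb P\big(\mathrm{dist}(y_U,\mathcal A)\le1/Y\big), \tag{7}$$
where the distance is Euclidean.

**Summing over clusters.** The set of data vectors that leave a block unsettled is semialgebraic, so its boundary has Lebesgue measure zero. Up to translation there are finitely many arrangements of a block, its window and the border of $V$. The laws of $y_{Q_B}$ are tight and have uniformly bounded densities. Hence there is an $\epsilon>0$, independent of $N$ and $B$, such that
$$D_B=\{G_B\text{ fails, or }y_{Q_B}\text{ is within }\epsilon\text{ of a vector that leaves }B\text{ unsettled}\}$$
has probability at most $2p_d$.

Any $j$ blocks include $j/K$ at mutual distances above $3L$, where $K$ depends only on $d$. By (A1) and (A3), the probability that $D_B$ holds for all $j$ is at most $(2p_d)^{j/K}$. Choose $p_d$ so that $(2p_d)^{1/K}=1/(4de)$.

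Let $\Gamma$ be a fixed connected set of $j$ blocks, so that $m=|U(\Gamma)|$ satisfies $j\le m\le Cj$. We bound the expected cost of Algorithm 1 on the event that all its blocks are unsettled. For bounded $j$ this is bounded, since at most $2^{dm}$ sets are listed and $Y$ has all moments.

For large $j$ we have $1/Y\le\epsilon$, and we apply (5) and (7) for each value of $Y$. The single value with $Y<2m$ contributes at most $e^{o(j)}(4de)^{-j}$. If $Y\ge2m$ then $\|y_U\|>Y/2$, so the probability in (7) is at most $e^{-cY^2}$. These values together contribute at most $Ce^{-cj^2}$.

At most $(2de)^j$ connected sets of $j$ blocks contain a given block. The sum over $\Gamma$ is therefore $\mathcal O(n)$. Steps 1 and 2 of Algorithm 2 also cost $\mathcal O(n)$. □

### S4. Proof of Theorem 3.3

By scaling take $\sigma=1$. Put $\Lambda=\log R$, so that $\Lambda^5\le\beta\le R^{1/200}$. Throughout, $R$ is large and integer parts are omitted. Constants may depend on the cells and their values, but not on $R$, $\beta$ or the configuration. Lengths are in pixels.

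A cell is *inner* if it meets no open side. A *side* of a cell is a boundary segment between consecutive vertices of the division. An *interface* is a side shared by two inner cells. For a function $u$ supported in $Q$, $\mathrm{cut}(u)$ counts cuts in $\mathbb Z^2$. We write $\mathrm{cut}_U$ and $\|\cdot\|_U$ for restrictions to $U$.

#### S4.1 The noise

**Lemma 1.** *With probability tending to one, $\max_Q|\varepsilon_v|\le3\sqrt\Lambda$ and every $u$ supported in $Q$ satisfies*
$$2|\langle\varepsilon,u\rangle|\le C\Lambda^2\|u\|_\infty\mathrm{cut}(u),\qquad 2|\langle\varepsilon,u\rangle|\le\tfrac18\|u\|^2+C\Lambda^2\mathrm{cut}(u). \tag{8}$$

**Proof.** We use the bound on Haar coefficients by perimeter (compare Cohen et al., 1999). Extend the noise to the smallest dyadic-sized square containing $Q$. By a union bound, all its values and all its orthonormal Haar coefficients are at most $3\sqrt\Lambda$ in modulus, with probability tending to one.

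Let $A\subset Q$. A Haar coefficient of $1_A$ on a square $S$ of side $s$ has modulus at most $\min(|A\cap S|,|S\setminus A|)/s$. By (F4) this is at most $\mathrm{cut}_S(1_A)$. The coefficient of the constant function is at most $\sqrt{|A|}\le\mathrm{cut}(1_A)$. Summing over the $\mathcal O(\Lambda)$ scales gives $|\sum_A\varepsilon_v|\le C\Lambda^{3/2}\mathrm{cut}(1_A)$. Together with the bound on single values, this gives $(\sum_A\varepsilon_v)^2/|A|\le C\Lambda^2\mathrm{cut}(1_A)$.

Now sum over the nonzero level sets $A$ of $u$, whose perimeters total at most $2\,\mathrm{cut}(u)$. For the second bound in (8), use $2|x\sum_A\varepsilon_v|\le x^2|A|/8+8(\sum_A\varepsilon_v)^2/|A|$. □

#### S4.2 The shape of a locally optimal configuration

This subsection is deterministic. We assume the conclusions of Lemma 1 and let $\mu$ be any $Q$-optimal configuration. The comparison arguments are lattice versions of those used for minimal partitions (see Morel and Solimini, 1995).

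Let $U\subset Q$ be a rectangle with sides at most $s$. Replacing $\mu$ by $f$ on $U$ leaves at most $Cs$ cut edges meeting $U$. By optimality and (8),
$$\|\mu-f\|_U^2+\beta\,\mathrm{cut}_U(\mu)\le C\beta s. \tag{9}$$

**Lemma 2.** *Let $S$ be a square of side $s\ge c\beta^4$ inside a cell of value $\theta$. Let $U$ be a rectangle with sides at most $Cs$ and $S\subset U\subset Q$. Call a pixel* near *if $|\mu_v-\theta|<s^{-1/4}$, and* far *otherwise. Suppose that $(a-\theta)^2\le C\beta s^{-5/4}$, and that at most $C\beta$ pixels of $U$ adjacent to $V\setminus U$ are near and have $\mu_v\ne a$.*

*Then $\mu$ equals a constant $a'$ on the concentric square of side $s/2$, and $(a'-\theta)^2\le C'\beta s^{-5/4}$.*

**Proof.** By (9), $S$ has at most $C\beta s^{3/2}$ far pixels. So some concentric square $S_1$, of side between $0.9s$ and $s$, has at most $C\beta\sqrt s$ far pixels in its outermost layer. Put $p=\mathrm{cut}_{S_1}(\mu)$.

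Let $T$ consist of $S_1$ and all near pixels of $U$. Reset $\mu$ to $a$ on $T$. This removes $p$ cuts. A new cut can arise only at a far pixel in the outermost layer of $S_1$, or at one of the $C\beta$ pixels in the hypothesis. So there are at most $C\beta\sqrt s$ new cuts. The residual sum of squares changes by
$$\sum_T\big[(f_v-a)^2-(f_v-\mu_v)^2\big]+2\langle\varepsilon,(\mu-a)1_T\rangle .$$

The cell values are distinct, so by (9) at most $C\beta s$ near pixels of $U$ lie outside the cell. Each contributes at most $Cs^{-1/4}$ to the sum. The pixels inside the cell contribute at most $Cs^2(a-\theta)^2-\|\mu-\theta\|_{S_1}^2$.

For the noise term, apply the first bound in (8) to the near pixels, which gives $C\Lambda^2s^{3/4}$. Apply the second bound to the far pixels of $S_1$, where $|\mu_v-a|\le2|\mu_v-\theta|$. This gives $\frac12\|\mu-\theta\|_{S_1}^2+C\Lambda^2(p+\beta\sqrt s)$. Since $\Lambda^2=o(\beta)$ and $\beta\le Cs^{1/4}$, optimality yields
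$$\beta p+\|\mu-\theta\|_{S_1}^2\le C\beta s^{3/4}.$$

By (F4), $S_1$ has a dominant value $a'$, and it satisfies the stated bound. Choose a frame of uncut rows and columns around the concentric square of side $s/2$. Suppose the frame encloses $p'\le p$ cuts. Then at most $p'^2$ enclosed pixels differ from $a'$. By (8), resetting them to $a'$ lowers $E$ by at least
$$\beta p'-C\Lambda^2p'-2(a'-\theta)^2p'^2\ge\beta p'/2 .$$
Hence $p'=0$. □

Apply the lemma in an inner cell $i$, with $s=\alpha R$ for a fixed small $\alpha$ and with $a=\theta_i$. To choose $U$, note that by (9) at most $C\beta R$ near pixels lie outside the cell. There are $cR$ disjoint layers of pixels between the cell and the open sides. One of them contains at most $C\beta$ near pixels, and we let it bound $U$. If no side is open, take $U=Q$.

The cell is convex, so the resulting squares can be linked by overlaps. Thus $\mu$ takes a single value $a_i$ at all pixels of the cell at distance at least $\alpha R$ from its boundary. This value does not depend on $\alpha$, and
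$$(a_i-\theta_i)^2\le C\beta R^{-5/4}\le R^{-1}. \tag{10}$$
We call the $a_i$ the *levels* of $\mu$. For any vector $b$, let $g^b$ equal $b_i$ on inner cell $i$, and write $g=g^a$.

When discussing a side we assume that its slope lies in $[-1,1]$, exchanging rows and columns if necessary.

**Lemma 3.** *Let $I$ be an interval of at least $\beta^2$ columns crossing an interface, and let $2\beta\le H\le kR$. Suppose that, over $I$, the pixels within vertical distance $H+2$ of the interface belong to its two cells. Suppose also that $\mu=g$ at those of them whose distance is at least $H-2$.*

*Then every column of this band further than $C_0(H+|I|\Lambda^{-1/2})$ from both ends of $I$ has exactly one cut, within $\beta$ of the cut of $g$. For a side of an inner cell on the border of $V$, the one-sided hypotheses give $\mu=g$ in those columns. The constant $C_0$ does not depend on $H$ or $I$.*

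**Proof.** Let the levels be $a_1$ below and $a_2$ above. For counting purposes, continue $\mu$ by $a_1$ below the band and by $a_2$ above it. Let $w(x)$ be the number of *wrong* pixels in column $x$, meaning those with $\mu\ne g$.

*A comparison.* Take columns $x<x'$ and let $X$ be the part of the band strictly between them. Let $J(\cdot)$ count cut edges meeting $X$, and put
$$\Xi=J(\mu)-J(g)+w(x)+w(x').$$
The configuration $g$ has one cut in each column and at most one in each row. The configuration $\mu$ has at least one cut in each column. It has at least as many cuts as $g$ in each row whose two ends are not wrong. So $\Xi$ is at least the number of columns with several cuts, plus the number of such rows in which $\mu$ has more cuts than $g$.

Let $\nu$ be $\mu$ with $g$ substituted on $X$. Then $J(\nu)\le J(g)+w(x)+w(x')$, $J(g)\le2(x'-x)$ and $\mathrm{cut}(\mu-\nu)\le J(\mu)+J(\nu)$. By (10), $\|f-g\|_X^2\le C(x'-x)$. Optimality and (8) now give
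$$\|\mu-g\|_X^2+\beta\,\Xi\le C\big[\Lambda^2(x'-x)+\beta w(x)+\beta w(x')\big]. \tag{11}$$
In a column with one cut, each wrong pixel contributes $(a_1-a_2)^2\ge c$. Hence the sum of $\min(\beta,w)$ over the columns of $X$ obeys a bound of the same form.

*Most columns are good.* Apply (11) to the ends of $I$, where $w\le CH$. At most $C(H+\Lambda^2|I|/\beta)$ columns have several cuts or have $w\ge\beta$. Apply (11) again, between columns with $w<\beta$ near the two ends. The sum of $\min(\beta,w)$ between them is at most $C\Lambda^2|I|$. Call a column *good* if $w\le w_0=\Lambda^{5/2}$. All but $C|I|\Lambda^{-1/2}$ of these columns are good.

*No column is far from good.* Let $x<x'$ be consecutive good columns. Then
$$(x'-x-1)w_0\le C[\Lambda^2(x'-x)+\beta w_0],$$
so $x'-x\le C\beta$. The right side of (11) is then at most $C\beta w_0$.

It follows that all but $Cw_0$ rows have correct ends and the same number of cuts as $g$. In such a row the wrong pixels form an interval adjoining the cut of $g$, and each contributes at least $c$ to (11). Because the slope is at most one in modulus, different rows have their cuts of $g$ at different horizontal positions. If $j$ of these intervals meet one column, their total length is therefore at least $j^2/4$. So every column between $x$ and $x'$ has
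$$w\le C\sqrt{\beta w_0}=o(\beta/\Lambda).$$

*Each column has one cut.* Choose columns with one cut near the two ends of the range just treated. Rearrange each column between them by moving its pixels of value $a_2$ to the top and giving all other pixels the value $a_1$. Columns with one cut are unchanged.

Horizontal cuts do not increase, because the difference in size of two sets is at most the size of their symmetric difference. Each altered column loses at least one vertical cut. It changes in at most $2w$ pixels, at a cost of at most $C\Lambda w=o(\beta)$. By optimality no column is altered.

For a border side, $g$ has no cuts, and (11) holds with $\Xi$ at least the number of columns with $w>0$. The border adds only $x'-x$ to $\mathrm{cut}(\mu-\nu)$. So columns with $w=0$ occur near both ends. Two consecutive ones satisfy $\beta(x'-x-1)\le C\Lambda^2(x'-x)$, and hence are adjacent. □

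The *strip* of an interface consists of the $2\beta$ pixels nearest to it in each column. The *junction* at a vertex consists of the pixels within $\beta^4$ of it, together with the strip columns that meet this set. A junction has at most $C\beta^8$ pixels. Outside the junctions, different strips do not touch.

A configuration has *standard form with levels $b$* if two conditions hold. It equals $g^b$ off the strips and junctions. In each strip column $x$ outside the junctions, it takes the level of the lower cell up to some height $h(x)$ and the level of the upper cell above it.

**Lemma 4.** *The configuration $\mu$ has standard form with levels $a$ within distance $cR$ of every cell of $\mathcal K_1$.*

**Proof.** All cells incident to a vertex of a cell of $\mathcal K_1$ are inner. Fix $r_0>0$ so small that the ball of radius $4r_0R$ about such a vertex meets only the incident cells and sides.

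Take $\alpha$ small relative to $r_0$. We already know that $\mu=g$ at distance $\alpha R$ from the cell boundaries. Apply Lemma 3 along each side, with $H$ a constant multiple of $\alpha R$. This gives the required description except within $r_0R$ of the vertices.

Suppose the description holds beyond distance $r$ from a vertex, where $\beta^4\le r\le r_0R$. Let $U$ be the part of $Q$ within $3r$ of the vertex. On the pixels of $U$ adjacent to $V\setminus U$, $\mu$ takes only levels. So each near pixel there, in the sense of Lemma 2 for an incident cell $i$, has value $a_i$.

By (10), Lemma 2 applies with $a=a_i$ to all squares of side $\alpha' r$ in $U$ and in that cell. Here $\alpha'$ is a small constant independent of $r$. Overlapping squares connect to pixels whose value is known to be $a_i$. Hence $\mu=g$ at all pixels within $2.5r$ of the vertex and at least $\alpha' r$ from the sides.

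Now apply Lemma 3 to the columns at distances between $r/4$ and $2r$ on each incident side, with $H$ a constant multiple of $\alpha' r$. For small $\alpha'$ its conclusion covers the distances from $r/3$ to $3r/2$. The description therefore holds beyond $r/2$. The same constants serve at every step, so we may continue until $r<\beta^4$. □

#### S4.3 Stability of the boundaries

The next lemma is a continuous relative of the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). Its proof is the sliding paraboloid argument associated with Alexandrov.

**Lemma 5.** *Let $\mathcal X\subset\mathbb R^m$ be nonempty and compact, with $\|\nu\|\le M$ on $\mathcal X$. Let $\psi:\mathcal X\to\mathbb R$ be lower semicontinuous, let $y\sim N(f,I)$, and put $e(\nu)=\psi(\nu)-2\langle y,\nu\rangle$. For $t>0$, with probability at least $1-tM\sqrt m-t^2M^2/2$ there is a $\nu\in\mathcal X$ such that*
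$$e(\nu')\ge e(\nu)+t\|\nu'-\nu\|^2\quad\text{for all }\nu'\in\mathcal X. \tag{12}$$

**Proof.** Let $\nu(x)$ be a Borel choice of minimiser of $\psi(\nu)-t\|\nu\|^2-2\langle x,\nu\rangle$. Completing the square shows that (12) holds at $y=T(x)=x+t\nu(x)$, with $\nu=\nu(x)$.

Comparing the minimisers at two points gives $\langle\nu(x)-\nu(x'),x-x'\rangle\ge0$. Hence $\|T(x)-T(x')\|\ge\|x-x'\|$, so $T$ is injective and does not decrease Lebesgue measure. Let $\phi$ be the density of $y$. The range of $T$ has probability at least
$$\int\phi(T(x))\,dx\ge\mathbb E\exp\big(-tM\|y-f\|-t^2M^2/2\big)\ge1-tM\sqrt m-t^2M^2/2. \qquad\square$$

Put $\ell=\beta^9$. We cover the strips and junctions of the cells of $\mathcal K_1$ by $\mathcal O(R)$ *patches*, of two kinds.

- A strip column more than $2\ell$ from both ends of its interface is the *centre* of a patch, which consists of the strip columns within $\ell$ of it.
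- At a vertex, the patch consists of the junction and the incident strips out to distance $4\ell$. Its centre is the part out to distance $2\ell$.

A patch has at most $C\beta^{10}$ pixels. Its *arms* are the outermost $\ell/2$ columns of each strip leaving it.

Fix a patch and a vector $b$ with $|b_i-\theta_i|\le2R^{-1/2}$ for the cells involved. Let $\mathcal X_b$ be the set of configurations on the patch that have standard form with levels $b$ and junction values in $[-\beta,\beta]$. Continue them by $g^b$ outside the patch. Let $\nu^b$ minimise, over $\mathcal X_b$, the terms of $E$ involving the patch. It depends only on $b$ and the data in the patch.

**Lemma 6.** *Let $0<\eta\le R^{-1/2}$. There is an event, determined by $b$, $\eta$ and the data in the patch, which has probability at least $1-C\eta\beta^{31}-C2^{-\beta/2}$ and has the following property. Suppose that it and the conclusions of Lemma 1 hold. Then every $Q$-optimal $\mu$ whose levels on the cells involved are within $\eta$ of $b$ satisfies*
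$$|\mu_v-\nu^b_v|\le C\beta^{-9/2}\quad\text{on the centre of the patch.}$$

We call the patch *$(b,\eta)$-stable* when this event occurs.

**Proof.** *Competing boundaries meet.* Divide each arm into $\beta/2$ pieces of $\beta^8$ columns. For a height function $h$ on a piece, let $e(h)$ be its residual sum of squares with levels $b$, plus $\beta\sum_x|h(x+1)-h(x)|$. Say that the piece *binds* if any two height functions within $6\beta^2$ of the minimum of $e$ agree in some column. We bound the probability of failure by the convexity argument of Aizenman and Wehr (1990).

We have $e(h\vee h')+e(h\wedge h')\le e(h)+e(h')$. So if the piece does not bind, there are two height functions within $\Delta=12\beta^2$ of the minimum whose sums differ by at least $\beta^8$.

Let the piece have $m_0\asymp\beta^9$ pixels. Put $\xi=m_0^{-1/2}\sum\varepsilon_v$, summed over the piece, and condition on the orthogonal part of the noise. Up to a term common to all $h$, $-e(h)$ is affine in $\xi$. The slopes lie in an interval of length at most $C\beta^{9/2}$. The slopes of the two height functions above differ by at least $D=c\beta^{7/2}$.

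Let $\Phi$ be the maximum of these affine functions. By convexity, a function of slope $s$ that is within $\Delta$ of $\Phi$ at $\xi$ satisfies
$$\Phi'(\xi-z)-\Delta/z\le s\le\Phi'(\xi+z)+\Delta/z\qquad(z>0).$$
With $z=4\Delta/D$, failure to bind implies $\Phi'(\xi+z)-\Phi'(\xi-z)\ge D/2$. The integral of the left side over $\xi$ is at most $Cz\beta^{9/2}\le C\beta^3$. So the values of $\xi$ that give failure have Lebesgue measure at most $C\beta^{-1/2}$.

Each piece therefore binds with probability at least $1/2$, independently of the others. Every arm has a binding piece, except with probability $C2^{-\beta/2}$.

*The event.* We require a binding piece in every arm. We also require (12) on $\mathcal X_b$, with $\psi(\nu)=\|\nu\|^2+\beta\,\mathrm{cut}(\nu)$ and $t=\eta\beta^{20}$, where cuts are counted on edges meeting the patch. Here $\sqrt m\le C\beta^5$ and $M\le C\beta^6$, so Lemma 5 gives the stated probability.

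*An exchange.* By Lemma 4, $\mu$ has standard form. Replacing its heights on a piece changes the penalty at the two ends of the piece by at most $5\beta^2$. Changing the levels from $a$ to $b$ alters residual sums of squares on the patch by at most $C\eta\beta^{11}=o(1)$. So the heights of $\mu$ are within $6\beta^2$ of the minimum of $e$. The same is true of $\nu=\nu^b$. Each arm thus has a column in which $\mu$ and $\nu$ have the same height.

Let $Z$ be the part of the patch on the inner side of these columns. It contains the centre. At every pixel outside $Z$ and adjacent to it, $\mu=a_i$ and $\nu=b_i$ for the same $i$.

Let $\mu'$ be $\mu$ with each value $a_i$ replaced by $b_i$, and let $\nu'$ be $\nu$ with each $b_i$ replaced by $a_i$. Such a replacement creates no cuts. Write $E_Z$ for the terms of $E$ involving $Z$. Then
$$E_Z(\mu')\le E_Z(\mu)+C\eta\beta^{11}\le E_Z(\nu')+C\eta\beta^{11}\le E_Z(\nu)+2C\eta\beta^{11},$$
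where the middle step uses the optimality of $\mu$.

By (F1), the configuration equal to $\mu'$ on $Z$ and to $\nu$ elsewhere belongs to $\mathcal X_b$. So (12) gives $\|\mu'-\nu\|_Z^2\le C\beta^{-9}$. Finally, $|\mu_v-\mu'_v|\le\eta\le\beta^{-9/2}$. □

#### S4.4 Two rounds of refinement

For $i\in\mathcal K_1$, let $A_i$ be the set of pixels of value $a_i$ in cell $i$, its strips and its junctions. By Lemma 4 this is a union of regions. By (F2), $a_i$ is the mean of $y$ over $A_i$.

*First round.* Apply Lemma 6 with $b=\theta$ and $\eta=R^{-1/2}$, as (10) permits. By Markov's inequality, with probability tending to one at most $\beta^{32}R^{1/2}$ patches are unstable.

Define $\hat A_i$ as follows. It contains the pixels of cell $i$ outside the strips and junctions. It also contains each strip pixel outside the junctions at which $\nu^\theta=\theta_i$, where $\nu^\theta$ belongs to the patch whose centre contains that pixel. The set $\hat A_i$ does not depend on $\mu$. Whether a pixel belongs to it depends only on the data within $9\ell$ of that pixel.

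The sets $A_i$ and $\hat A_i$ can differ only in junctions and in the centres of unstable patches. So, simultaneously for all $Q$-optimal $\mu$,
$$|A_i\,\triangle\,\hat A_i|\le C\beta^{42}R^{1/2}. \tag{13}$$

*Second round.* Let $X$ be a patch belonging to a cell of $\mathcal K_0$. The cells involved in $X$ lie in $\mathcal K_1$. For each of them, let $b_i^X$ be the mean of $y$ over the pixels of $\hat A_i$ more than $10\ell$ from $X$. The vector $b^X$ is independent of the data in $X$.

At most $C\beta^{18}$ pixels were omitted. Also $|A_i|\ge cR^2$ and $|y_v|\le C\sqrt\Lambda$. By (13), every $Q$-optimal $\mu$ satisfies
$$|a_i-b_i^X|\le\eta_1:=\beta^{43}R^{-3/2}.$$
In particular $|b_i^X-\theta_i|\le2R^{-1/2}$.

Apply Lemma 6 conditionally on the data outside $X$, whenever this last bound holds. The probability that it holds for some $X$ that is not $(b^X,\eta_1)$-stable is at most
$$CR\big(\eta_1\beta^{31}+2^{-\beta/2}\big)=C\beta^{74}R^{-1/2}+CR\,2^{-\beta/2}.$$
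This tends to zero uniformly under (2).

*Conclusion.* Work on the intersection of the events above. Let $W$ be the union of the cells of $\mathcal K_0$ with their strips and junctions. Any two $Q$-optimal configurations differ by at most $C\beta^{-9/2}$ on $W$ and on the pixels adjacent to it. This follows from Lemma 6 in the centres of patches, and from (10) elsewhere.

Consider a cut edge of either configuration that meets $W$. If both its values are levels, they differ by at least $c$. Otherwise one end lies in a region contained in a junction, and by (F3) the values differ by at least $c\beta^{-7/2}$. In both cases the other configuration must cut the edge too.

For large $R$, any strip or junction that meets $\Omega_0$ belongs only to cells of $\mathcal K_0$. So the region of any pixel of $\Omega_0$ lies in $W$. That region is therefore the same in both configurations, and by (F2) so is its value. □

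### S5. Proofs of Theorems 4.1 and 4.2

Conditions (A1) and (A2) hold by assumption. Take $L=kR$, with $k$ a multiple of 8. After scaling by $1/R$, a window is a cube of side $k$. Divide it into $(1000d)^d$ equal cubes, and let $G_B$ be the event that each contains a Poisson point. Fix $k$ so large that $\mathbb P(G_B\text{ fails})\le p_d/2$. This choice depends only on $d$.

On $G_B$, every location in the scaled window is within $k/1000$ of a Poisson point. So the signal in the window is determined by the marked points within $k/1000$ of it, which gives (A3). Also every cell, clipped to the window, has diameter at most $k/500$. It remains to show that
$$\mathbb P(G_B\text{ holds and }B\text{ is unsettled})\le p_d/2. \tag{14}$$

For Theorem 4.1, let $\Omega$ be the scaled window and let $\Omega_0$ be the set of its points at distance at least $k/4$ from the open sides. It contains the scaled block. By stationarity, the law of the marked mosaic in $\Omega$ does not depend on $R$, $N$ or $B$. Almost surely it has finitely many convex cells with distinct values, and no pixel centre lies on a cell boundary. On $G_B$, no cell of $\mathcal K_2$ meets an open side.

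Apply Theorem 3.3 conditionally on the mosaic, and then use dominated convergence. The probability in (14) tends to zero along any sequence $(R,\beta)$ satisfying (2) with $R\to\infty$. There are finitely many choices of open sides, so (14) holds for all $R\ge R_0$, uniformly in $\beta$, $N$ and $B$.

For Theorem 4.2, keep $R$ and $\beta$ fixed and let $\lambda\to\infty$. With probability tending to one, $|y_u-y_v|>2\sqrt{2d\beta}$ for every edge $uv$ of $Q_B$ joining different cells. By (F1), every $Q_B$-optimal configuration cuts all these edges.

On $G_B$, the pixels of a cell meeting $B$ lie in $Q_B$, together with their neighbours. On those pixels the configuration must therefore solve the free problem. That solution is almost surely unique, because the costs of two distinct partitions differ by a nonzero polynomial in the data. So $B$ is settled, and (14) holds for large $\lambda$.

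In both cases Theorems 3.1 and 3.2 complete the proof. □
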